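\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=\arabic*),itemsep=1mm,topsep=1mm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\IR}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bt}{{\bm{t}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\bU}{{\bm{U}}}
\newcommand{\bX}{{\bm{X}}}
\newcommand{\tpsi}{\tilde{\psi}}
\newcommand{\tr}{\tilde{r}}

\title{Right-truncation as tilting: the copulas whose truncations depend only on the retained probability}
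\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Right-truncating an Archimedean copula $C$ at a point $\bt$ tilts its generator, and the result depends on $\bt$ only through $C(\bt)$. All copulas with the latter property are classified, in every dimension and without smoothness assumptions. Up to ordinal sums and repeated or permuted components, they form three families: nested Archimedean copulas with logarithmic inner functions, a family built from a pencil of hyperplanes, and a family built from the projective cross-ratio which exists only in dimension four. In each family, right-truncation tilts the generator and acts explicitly on the remaining parameters. The last two families contain copulas that are not nested Archimedean. The classification already applies if only the pairwise Kendall's taus of the truncated copulas are functions of $C(\bt)$. It is also shown that bivariate survival Gumbel copulas with parameter in $(1,\infty)$ are never exchangeable after truncation at unequal thresholds, which answers a question of Hofert in the negative.
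\end{abstract}

\paragraph{Keywords}
Right truncation, tilted generators, Archimedean and nested Archimedean copulas, Kendall's tau, ordinal sums, cross-ratio.

\section{Introduction and motivation}
\citet{jw} and \citet{cs} observed that a bivariate Archimedean copula stays Archimedean when both components are conditioned to lie below a common threshold. \citet[Theorem~3.1]{hofert} identified the resulting copula for all dimensions and all thresholds. If $\bU$ follows an Archimedean copula $C$ with generator $\psi$ and $C(\bt)>0$, then the copula $C_\bt$ of $\bU$ given $\bU\le\bt$ is Archimedean with the \emph{tilted generator}
\begin{align}
\tpsi(z)=\frac{\psi(z+h)}{\psi(h)},\qquad h=\psi^{-1}(C(\bt)).\label{eq:tilt}
\end{align}
The $d$ thresholds therefore act only through the probability $C(\bt)$ that they retain. We call a copula with this property \emph{level-determined}. A formula like \eqref{eq:tilt}, in which $\bt$ enters only through $C(\bt)$, can hold for no other copulas, so finding them all shows how far the tilting theorem extends.

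The closest earlier work we know of is bivariate or concerns exact invariance. \citet{oakes89} characterized Archimedean models among smooth bivariate ones by a local measure of association being a function of the joint survival probability. \citet{mo} studied Kendall's tau of truncated bivariate frailty models as a function of that probability and recovered the frailty distribution from it. The stronger requirement $C_\bt=C$ leads to Clayton copulas and their products; see \citet{oakes05} and \citet{aj}, and \citet{dj} for truncation of a single component. From dimension three on, level-determined copulas turn out to be considerably more varied than these results suggest.

This paper adds the following.
\begin{enumerate}
\item We extend the tilting theorem to three families, called block, pencil and cross-ratio copulas; see Theorem~\ref{thm:tilt}. Each of the first two contains all Archimedean copulas. A $d$-dimensional pencil copula can have $\binom d2$ different bivariate margins. Cross-ratio copulas exist only for $d=4$.
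\item We prove that there is nothing else: a copula is level-determined if and only if it is obtained from these families by repeating or permuting components and forming ordinal sums; see Theorem~\ref{thm:main}. No density, positivity or symmetry is assumed.
\item We show in the same theorem that $C$ is level-determined as soon as the $\binom d2$ pairwise Kendall's taus of $C_\bt$ are functions of $C(\bt)$.
\item We construct all absolutely continuous members of the three families and give examples in closed form; see Proposition~\ref{prop:ac} and Section~\ref{sec:ex}.
\item We settle the problem left open in \citet[Example~A.2]{hofert}. Contrary to what simulations suggest, a bivariate survival Gumbel copula with parameter in $(1,\infty)$ is not exchangeable after truncation at any point with $t_1\neq t_2$; see Proposition~\ref{prop:gumbel}.
\end{enumerate}

For a vector of losses with continuous margins, a level-determined copula means that all choices of upper limits which are jointly respected with the same probability leave the same dependence among the losses that respect them. If $C$ is the survival copula of a vector of lifetimes, it means that the dependence among the residual lifetimes depends on the ages reached only through the probability of reaching them jointly.

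\section{Right-truncated and level-determined copulas}
Throughout, $d\ge2$, $\bU\sim C$ for a $d$-dimensional copula $C$, and $C_{ij}$ is the copula of $(U_i,U_j)$. A \emph{truncation point} is a $\bt\in(0,1]^d$ with $C(\bt)>0$. As in \citet{hofert}, $\{u_j\}_j$ stands for $(u_1,\dots,u_d)$ and $(x_j;\bt_{-j})$ for $\bt$ with $t_j$ replaced by $x_j$; the meaning of $(x_i,x_j;\bt_{-ij})$ is analogous. By Sklar's Theorem, $C_\bt$ is the unique copula with
\begin{align}
C(\bx)=C(\bt)\,C_\bt\bigl(\{C(x_j;\bt_{-j})/C(\bt)\}_j\bigr),\quad\bx\in[\bm0,\bt].\label{eq:sklar}
\end{align}

\begin{definition}[Level-determined copulas]
$C$ is \emph{level-determined} if $C_\bt=C_{\bt'}$ whenever $C(\bt)=C(\bt')>0$. It is \emph{pairwise level-determined} if $(C_\bt)_{ij}=(C_{\bt'})_{ij}$ for all $i\neq j$ whenever $C(\bt)=C(\bt')>0$.
\end{definition}

Two standard constructions preserve these properties. If $\bm V\sim A$ for an $m$-dimensional copula $A$ and $\pi$ maps $\{1,\dots,d\}$ onto $\{1,\dots,m\}$, we call the copula of $\{V_{\pi(j)}\}_j$ a \emph{repetition} of $A$; permutations are included. Given at most countably many disjoint intervals $(p_k,q_k)\subseteq(0,1)$ and $d$-dimensional copulas $A_k$, their \emph{ordinal sum} is the copula
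\begin{align*}
C(\bu)=\begin{cases}p_k+(q_k-p_k)A_k\Bigl(\Bigl\{\frac{\min\{u_j,q_k\}-p_k}{q_k-p_k}\Bigr\}_j\Bigr),&\min_ju_j\in(p_k,q_k),\\ \min_ju_j,&\text{otherwise};\end{cases}
\end{align*}
see \citet{mesiarsempi}. We call $C$ \emph{reduced} if $C_{ij}(u,u)<u$ for all $i\neq j$ and $u\in(0,1)$.

\begin{lemma}[Margins, repetitions and ordinal sums]\label{lem:ops}
\begin{enumerate}
\item Margins and repetitions of a (pairwise) level-determined copula are (pairwise) level-determined.
\item An ordinal sum is (pairwise) level-determined if and only if all its summands are.
\end{enumerate}
\end{lemma}
\begin{proof}
1) For a margin, set the other thresholds to $1$. For a repetition $C$ of $A$, let $t^*_k=\min\{t_j:\pi(j)=k\}$. Then $C(\bt)=A(\bt^*)$, and $C_\bt$ is the corresponding repetition of $A_{\bt^*}$.

2) Let $s=C(\bt)>0$. If $s$ lies in no $(p_k,q_k)$, then $C(s,\dots,s)=s$ and $\bt\ge(s,\dots,s)$, so $C_\bt=C_{(s,\dots,s)}$. If $s\in(p_k,q_k)$, then $\min_jt_j\in(p_k,q_k)$, and replacing each $t_j$ by $\min\{t_j,q_k\}$ changes $\{\bU\le\bt\}$ by a null set. It thus remains to consider $\bt=\{p_k+(q_k-p_k)t'_j\}_j$ for truncation points $\bt'$ of $A_k$. Here $s=p_k+(q_k-p_k)A_k(\bt')$, and $C_\bt$ is the ordinal sum of $C_{(p_k,\dots,p_k)}$ on $(0,p_k/s)$ (absent if $p_k=0$) and $(A_k)_{\bt'}$ on $(p_k/s,1)$. Both implications follow, also for bivariate margins.
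\end{proof}

The next result says that a bivariate copula whose truncated Kendall's tau is a function of the retained probability is determined by that function. For frailty models this idea is due to \citet{mo}; we need it among all copulas.

\begin{proposition}[Truncated Kendall's tau]\label{prop:tau}
For every function $\tau_0:(0,1]\to[-1,1]$ there is at most one bivariate copula $B$ such that $B_\bt$ has Kendall's tau $\tau_0(B(\bt))$ for all truncation points $\bt$.
\end{proposition}
\begin{proof}
Let $B$ be such a copula, let $(X,Y),(X',Y')\sim B$ be independent and put
\begin{align*}
D(x,y)=\P(X'<X\le x,\ Y<Y'\le y).
\end{align*}
Kendall's tau of $B_\bt$ equals $1-4D(\bt)/B(\bt)^2$, and $D\le B^2$. Hence $D=G\circ B$, where $G(v)=v^2(1-\tau_0(v))/4$ and $G(0)=0$. Let $K(\xi,\cdot)$ be the conditional distribution of $Y$ given $X=\xi$. Conditioning on $(X,Y)$ gives
\begin{align}
G(B(x,y))=\int_0^xn_\xi(B(\xi,y))\,\rd\xi,\qquad n_\xi(v)=\int(v-B(\xi,\eta))_+\,K(\xi,\rd\eta).\label{eq:n}
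\end{align}
Each $n_\xi$ is non-decreasing and Lipschitz, with $n_\xi(0)=0$ and right derivative $K(\xi,\{\eta:B(\xi,\eta)\le v\})$. Taking $y=1$ shows that $G$ is non-decreasing and Lipschitz. Fix a bounded Borel version $g\ge0$ of $G'$; then $n_\xi(\xi)=g(\xi)$ for almost all $\xi$.

\emph{Step 1: $g$ determines $n_\xi$.} The substitution rule for the non-decreasing Lipschitz function $B(\cdot,y)$ gives $G(B(x,y))=\int_0^xg(B(\xi,y))K(\xi,[0,y])\,\rd\xi$. By \eqref{eq:n} and Fubini's Theorem, almost every $\xi$ satisfies
\begin{align*}
n_\xi(B(\xi,y))=g(B(\xi,y))K(\xi,[0,y])\quad\text{for almost all }y.
\end{align*}
The function $B(\xi,\cdot)$ maps $[0,1]$ onto $[0,\xi]$, maps null sets to null sets and takes all but countably many of its values only once. Therefore $n_\xi=g\,n_\xi'$ almost everywhere on $(0,\xi)$. On the interval where $n_\xi>0$ we can integrate $(\log n_\xi)'=1/g$, and $\log n_\xi$ tends to $-\infty$ at the left end of this interval. With $1/0=\infty$ we obtain, for almost all $\xi$,
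\begin{align*}
n_\xi(v)=g(\xi)\exp\Bigl(-\int_v^\xi\frac{\rd w}{g(w)}\Bigr),\quad v\in[0,\xi].
\end{align*}
This also holds if $n_\xi(\xi)=g(\xi)=0$, since then both sides vanish.

\emph{Step 2: $g$ determines $G\circ B$.} Let $B^*$ be a second copula with the same $\tau_0$, fix $y$ and put $\delta(x)=G(B(x,y))-G(B^*(x,y))$. By \eqref{eq:n} and Step~1, $\delta'(\xi)=n_\xi(B(\xi,y))-n_\xi(B^*(\xi,y))$ almost everywhere. As $G$ and $n_\xi$ are non-decreasing, $\delta\delta'\ge0$ almost everywhere. So $\delta^2$ is non-decreasing, and $\delta(1)=0$ gives $\delta=0$.

\emph{Step 3: if $G$ is constant on $[a,b]$ and $a<v<b$, then $B(v,v)=v$.} Let $y$ be the least number with $B(v,y)=v$ and suppose that $y>v$. As $B(1,y)=y$, there is an $x>v$ with $v<B(x,y)<b$. For $y'<y$ close to $y$ we then have $a<B(v,y')<v$ and $B(x,y')>B(v,y')$. The $D$-volume of $(v,x]\times(y',y]$ is at least
\begin{align*}
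\P(v<X\le x,\ Y\le y')\,\P(X'\le v,\ y'<Y'\le y)>0.
\end{align*}
But $B$ lies in $[a,b]$ at all four corners, so this volume is zero. Hence $y=v$.

Finally, suppose that $a=B(\bu)<B^*(\bu)=b$ for some $\bu$. By Step~2, $G$ is constant on $[a,b]$. Since $\bu\ge(b,b)$, Step~3 gives $B(\bu)\ge v>a$ for $v\in(a,b)$, a contradiction. By symmetry, $B=B^*$.
\end{proof}

\begin{corollary}[From Kendall's taus to bivariate margins]\label{cor:tau}
If, for all $i\neq j$, Kendall's tau of $(C_\bt)_{ij}$ is a function $\tau_{ij}$ of $C(\bt)$, then $C$ is pairwise level-determined.
\end{corollary}
\begin{proof}
Let $B=(C_\bt)_{ij}$ and let $\bu=(u_i,u_j)$ be a truncation point of $B$. Choose $x_k\le t_k$ with $C(x_k;\bt_{-k})=C(\bt)u_k$ for $k=i,j$ and put $\bx=(x_i,x_j;\bt_{-ij})$. Given $\bU\le\bt$, the variables $V_k=C(U_k;\bt_{-k})/C(\bt)$ satisfy $(V_i,V_j)\sim B$, and $\{(V_i,V_j)\le\bu\}=\{\bU\le\bx\}$ almost surely. So $B_\bu=(C_\bx)_{ij}$, which has Kendall's tau $\tau_{ij}(C(\bx))=\tau_{ij}(C(\bt)B(\bu))$. By Proposition~\ref{prop:tau}, $B$ depends only on $C(\bt)$.
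\end{proof}

\section{Right-truncated block, pencil and cross-ratio copulas}
This section introduces the three families, extends the tilting theorem to them and gives examples.

\subsection{Tilting and properties}
A \emph{generator} is a continuous function $\psi:[0,\infty]\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is non-increasing, and strictly decreasing where positive. Archimedean copulas are the survival copulas of survival functions of the form $\psi(x_1+\dots+x_d)$; see \citet{mn}. We replace the sum by one of the following functions.

\begin{definition}[Block, pencil and cross-ratio copulas]\label{def:fam}
A \emph{radial function} is a map $r:[0,\infty)^d\to[0,\infty]$ of one of the following types. We set $r(\bx)=\infty$ if the argument of a logarithm or a factor of a denominator involving $\bx$ is not positive.
\begin{enumerate}
\item \emph{Block type.} For a partition $I_1,\dots,I_S$ of $\{1,\dots,d\}$ and $\theta_1,\dots,\theta_S\in\IR$,
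\begin{align*}
r(\bx)=\sum_{s=1}^S\frac1{\theta_s}\log\Bigl(1+\theta_s\sum_{j\in I_s}x_j\Bigr),
\end{align*}
where the $s$th term is $\sum_{j\in I_s}x_j$ if $\theta_s=0$.
\item \emph{Pencil type.} For $\theta_1,\dots,\theta_d\ge0$,
\begin{align*}
r(\bx)=\frac{x_1+\dots+x_d}{1-\theta_1x_1-\dots-\theta_dx_d}.
\end{align*}
\item \emph{Cross-ratio type.} For $d=4$ and $\theta>1$,
\begin{align*}
r(\bx)=\frac{(\sqrt\theta-x_1+x_3)(\sqrt\theta+x_2-x_4)}{(1-x_1-x_2)(1-x_3-x_4)}-\theta.
\end{align*}
\end{enumerate}
Let $r_j(x)=r(x\bm e_j)$, where $\bm e_j$ is the $j$th unit vector. A copula $C$ \emph{has the form} $(\psi,r)$, for a generator $\psi$, if
\begin{align}
C(\{\psi(r_j(x_j))\}_j)=\psi(r(\bx)),\quad\bx\in[0,\infty)^d.\label{eq:form}
\end{align}
According to the type of $r$, we then call $C$ a \emph{block}, \emph{pencil} or \emph{cross-ratio copula}.
\end{definition}

The names of the last two types are geometric. The level sets of the second lie in a pencil of hyperplanes, and the third is a shifted projective cross-ratio; see \eqref{eq:cr} below.

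For $h\ge0$, the \emph{tilted radial function} $\tr$ has the same type as $r$, with parameters as in the following table. The table also defines increasing functions $\Phi_{ij}=\Phi_{ji}$ on $[0,\infty)$ with $\Phi_{ij}(0)=0$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Type&Parameters of $\tr$&$\Phi_{ij}'(z)$\\\hline
Block&$I_s$ and $\theta_s$ unchanged&$e^{\theta_sz}$ if $i,j\in I_s$, and $1$ across blocks\\
Pencil&$\tilde\theta_j=\theta_j/(1+\theta_jh)$&$(1+\theta_iz)^{-1}(1+\theta_jz)^{-1}$\\
Cross-ratio&$\tilde\theta=\theta+h$&$(z+\theta-1)^{-1}$ for $ij=13,24$\\
&&$(z+\theta)^{-1}$ for $ij=14,23$\\
&&$(z+\theta-1)^{-1}(z+\theta)^{-1}$ for $ij=12,34$\\\hline
\end{tabular}
\end{center}

\begin{lemma}[Radial functions]\label{lem:r}
Let $r$ be a radial function and $\Omega=\{r<\infty\}$.
\begin{enumerate}
\item $r$ is continuous and non-decreasing with $r(\bm0)=0$. It is smooth with positive partial derivatives on $\Omega$, and each $r_j$ takes all values in $[0,\infty)$.
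\item $\partial_i\partial_j(\Phi_{ij}\circ r)=0$ on $\Omega$ for all $i\neq j$.
\item Let $\by\in\Omega$ and $h=r(\by)$. There are increasing diffeomorphisms $\sigma_j$ from $\{x\ge0:\by+x\bm e_j\in\Omega\}$ onto $\{\tr_j<\infty\}$ such that, on the product of their domains,
\begin{align}
r(\by+\bx)=h+\tr(\{\sigma_j(x_j)\}_j).\label{eq:shift}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Block type.} Part 1) is clear, and so is 2) across blocks. Within the block $I_s$, 2) holds because $e^{\theta_sr}$ (or $r$, if $\theta_s=0$) is affine in $(x_j)_{j\in I_s}$. For 3), take $\sigma_j(x)=x/(1+\theta_s\sum_{k\in I_s}y_k)$ for $j\in I_s$.

\emph{Pencil type.} Let $N(\bx)=1-\sum_k\theta_kx_k$. Then $\partial_ir=(1+\theta_ir)/N$, which gives 1). Moreover,
\begin{align*}
\partial_i(\Phi_{ij}\circ r)=\frac1{N(\bx)(1+\theta_jr(\bx))}=\frac1{1+\sum_k(\theta_j-\theta_k)x_k}
\end{align*}
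does not depend on $x_j$, which gives 2). Finally,
\begin{align*}
r(\by+\bx)-h=\frac{\sum_j(1+\theta_jh)x_j}{N(\by)-\sum_j\theta_jx_j},
\end{align*}
so 3) holds with $\sigma_j(x)=(1+\theta_jh)x/N(\by)$.

\emph{Cross-ratio type.} Let $\bm a(\bx)=(x_1,\,1-x_2,\,\sqrt\theta+x_3,\,\sqrt\theta+1-x_4)$ and $a_{ij}=a_j-a_i$. On $\Omega$ we have $a_1<a_2<a_3<a_4$ and $a_{23}\ge\sqrt\theta-1$. Since $a_{13}a_{24}=a_{12}a_{34}+a_{14}a_{23}$,
\begin{align}
r+\theta=\frac{a_{13}a_{24}}{a_{12}a_{34}},\qquad r+\theta-1=\frac{a_{14}a_{23}}{a_{12}a_{34}},\qquad\frac{r+\theta-1}{r+\theta}=\frac{a_{14}a_{23}}{a_{13}a_{24}}.\label{eq:cr}
\end{align}
The partial derivatives of $\log(r+\theta-1)$ are $a_{12}^{-1}-a_{14}^{-1}$, $a_{12}^{-1}+a_{23}^{-1}$, $a_{23}^{-1}+a_{34}^{-1}$ and $a_{34}^{-1}-a_{14}^{-1}$, all positive, and $r\to\infty$ as $a_{12}a_{34}\to0$. This gives 1). Up to a constant, $\Phi_{ij}\circ r$ is the logarithm of the expression in \eqref{eq:cr} that does not contain $a_{ij}$, which gives 2).

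For 3), let $\bm b=\bm a(\by)$ and $c=\sqrt{\theta+h}$. The increasing quadruples $\bm b$ and $(0,1,c,c+1)$ have the same cross-ratio $\theta+h$. So a real M\"obius map $\mu$ sends the first to the second. It preserves the cyclic order and hence maps $[b_1,b_2]$ and $[b_3,b_4]$ increasingly onto $[0,1]$ and $[c,c+1]$. Since $\mu$ preserves cross-ratios, \eqref{eq:shift} holds with
\begin{align*}
\sigma_1(x)&=\mu(b_1+x),&\sigma_2(x)&=1-\mu(b_2-x),\\
\sigma_3(x)&=\mu(b_3+x)-c,&\sigma_4(x)&=c+1-\mu(b_4-x).\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Right-truncated block, pencil and cross-ratio copulas]\label{thm:tilt}
Let $C$ be a copula of the form $(\psi,r)$, let $\bt$ be a truncation point and let $h=\psi^{-1}(C(\bt))$. Then $C_\bt$ has the form $(\tpsi,\tr)$, where $\tpsi(z)=\psi(z+h)/\psi(h)$ and $\tr$ is the tilted radial function. In particular, $C$ is level-determined.
\end{theorem}
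\begin{proof}
Choose $\by$ with $\psi(r_j(y_j))=t_j$ for all $j$. By \eqref{eq:form}, $\psi(r(\by))=C(\bt)>0$, so $r(\by)=h$. Apply \eqref{eq:sklar} to the point $\{\psi(r_j(y_j+x_j))\}_j\le\bt$. By \eqref{eq:form}, this gives
\begin{align*}
C_\bt\Bigl(\Bigl\{\frac{\psi(r(\by+x_j\bm e_j))}{\psi(h)}\Bigr\}_j\Bigr)=\frac{\psi(r(\by+\bx))}{\psi(h)}.
\end{align*}
With $x_j'=\sigma_j(x_j)$ and \eqref{eq:shift}, this reads $C_\bt(\{\tpsi(\tr_j(x_j'))\}_j)=\tpsi(\tr(\bx'))$. It covers all $\bx'$ for which every $\tr_j(x_j')$ is finite, and for other $\bx'$ both sides vanish.
\end{proof}

\begin{remark}\label{rem:margins}
\begin{enumerate}
\item If all parameters of a block or pencil copula vanish, then $r(\bx)=x_1+\dots+x_d$ and Theorem~\ref{thm:tilt} is Theorem~3.1 of \citet{hofert}.
\item Let $C$ have the form $(\psi,r)$. By Lemma~\ref{lem:r}~2), $C_{ij}$ is given by the Archimedean formula with inverse generator $\Phi_{ij}\circ\psi^{-1}$ wherever $C_{ij}>0$, and then everywhere by continuity and monotonicity. So $C$ is reduced, and $C_{ij}=C_{kl}$ if and only if $\Phi'_{ij}$ and $\Phi'_{kl}$ are proportional.
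\item Any three components of a nested Archimedean copula have two equal bivariate margins. For a pencil copula, $C_{ij}=C_{kl}$ if and only if $\{\theta_i,\theta_j\}=\{\theta_k,\theta_l\}$, so it is not nested Archimedean once three parameters differ. For a cross-ratio copula, $C_{12},C_{13},C_{23}$ differ while $C_{12}=C_{34}$, so it is neither nested Archimedean nor a pencil copula.
\end{enumerate}
\end{remark}

Not every generator makes \eqref{eq:form} a copula. The next result produces all absolutely continuous cases. For $r(\bx)=x_1+\dots+x_d$ it describes the $\ell_1$-norm symmetric densities of \citet{mn}.

\begin{proposition}[Absolutely continuous members]\label{prop:ac}
Let $r$ be a radial function and let $f\ge0$ be a Borel function such that $f(r)\prod_j\partial_jr$ is the density of a random vector $\bX$ in $\Omega$. Then the survival copula of $\bX$ has the form $(\psi,r)$ with
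\begin{align*}
\psi(h)=\int_{\{\tr<\infty\}}f(h+\tr(\bx))\prod_{j=1}^d\partial_j\tr(\bx)\,\rd\bx,\quad h\ge0.
\end{align*}
Every absolutely continuous block, pencil or cross-ratio copula arises in this way.
\end{proposition}
\begin{proof}
By \eqref{eq:shift}, $\partial_jr(\by+\bx)=\partial_j\tr(\{\sigma_k(x_k)\}_k)\sigma_j'(x_j)$. Changing variables gives $\P(\bX>\by)=\psi(r(\by))$ for $\by\in\Omega$, and $\P(\bX>\by)=0$ for $\by\notin\Omega$. In particular $\psi(h)=\P(r_1(X_1)>h)$, so $\psi$ is continuous and decreases from $1$ to $0$. Let $h'<h$ and $\psi(h)>0$. Then $f$ does not vanish almost everywhere on $(h,\infty)$. If $h'<r_1(x_1)<h$ and $x_3,\dots,x_d$ are small, $x_2\mapsto r(\bx)$ is a diffeomorphism onto an interval containing $(h,\infty)$. By Fubini's Theorem, $\psi(h')>\psi(h)$. So $\psi$ is a generator.

Conversely, let $C$ be absolutely continuous of the form $(\psi,r)$. Then $\psi\circ r$ is the survival function of a random vector $\bX$ in the closure of the convex set $\Omega$. By Remark~\ref{rem:margins}~2), $\psi$ is the composition of the convex generator of $C_{12}$ with $\Phi_{12}$. So the margins of $\bX$, and hence $\bX$, are absolutely continuous. Lemma~\ref{lem:r}~2) says that $\partial_i\partial_jr=p_{ij}(r)\,\partial_ir\,\partial_jr$ with $p_{ij}=-\Phi_{ij}''/\Phi_{ij}'$. By induction, in the sense of distributions on the interior of $\Omega$,
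\begin{align*}
(-1)^k\partial_1\cdots\partial_k(\psi\circ r)=f_k(r)\prod_{j\le k}\partial_jr,\qquad f_0=\psi,\quad f_k=-f_{k-1}'-f_{k-1}\sum_{j<k}p_{jk}.
\end{align*}
For $k=d$ the left-hand side is the density of $\bX$. Since $r$ can locally be used as a coordinate, $f=f_d$ is a non-negative locally integrable function on $(0,\infty)$.
\end{proof}

The sets $\{r\le h\}$ are compact subsets of $\Omega$. So every bounded $f\ge0$ with compact support and positive integral can be normalized to satisfy the assumption, and every radial function occurs.

\subsection{Examples}\label{sec:ex}
\begin{example}[Block copulas with completely monotone generator]
A block copula is nested Archimedean with outer generator $\psi$ and inner generators $\psi_s(x)=\psi(\log(1+\theta_sx)/\theta_s)$. If $\psi$ is completely monotone and all $\theta_s>0$, the nesting condition of \citet{mcneil} holds and \eqref{eq:form} defines a copula; this is the gamma subordinator case of \citet{hhms}. For these models, the general formula of \citet[Theorem~4.1]{hofert} for truncated nested Archimedean copulas reduces to the single tilt \eqref{eq:tilt}. The choice $\psi(z)=e^{-z}$ gives $\tpsi=\psi$ and yields the truncation-invariant products of Clayton copulas.
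\end{example}

\begin{example}[Pencil copulas with Clayton generator]
Let $\psi(z)=(1+z)^{-\nu}$ with $\nu\ge d-1$ and let $\theta_1,\dots,\theta_d\in(0,1)$. For $r$ of pencil type,
\begin{align*}
\psi(r(\bx))=\Bigl(1-\sum_j\theta_jx_j\Bigr)_+^{\nu}\Bigl(1+\sum_j(1-\theta_j)x_j\Bigr)^{-\nu}.
\end{align*}
Both factors are survival functions by \citet[Proposition~2.2 and Example~2.3]{mn}. As in the construction of \citet{liebscher}, their product is the survival function of the componentwise minimum of two independent vectors. So \eqref{eq:form} defines a copula $C$, which is easy to sample. Its bivariate margins all differ if the $\theta_j$ do. Here $\tpsi(z)=\psi(z/(1+h))$, so after rescaling, Theorem~\ref{thm:tilt} says that $C_\bt$ has generator $\psi$ and parameters $\theta_j(1+h)/(1+\theta_jh)$. In other words, truncation keeps $\nu$ and multiplies all odds $\theta_j/(1-\theta_j)$ by $C(\bt)^{-1/\nu}$.
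\end{example}

\begin{example}[A cross-ratio copula made of Frank copulas]
Let $\theta>1$ and $\vartheta=\log(\theta/(\theta-1))$. Let $(Y,Z)$ have density $(z-y)^{-2}/\vartheta$ on $[0,1]\times[\sqrt\theta,\sqrt\theta+1]$, a piece of the classical M\"obius-invariant measure, and put $\bX=(Y,\,1-Y,\,Z-\sqrt\theta,\,\sqrt\theta+1-Z)$. By \eqref{eq:cr}, for $\bx\in\Omega$,
\begin{align*}
\P(\bX>\bx)=\frac1\vartheta\log\frac{a_{13}a_{24}}{a_{14}a_{23}}=\psi(r(\bx)),\qquad\psi(z)=\frac1\vartheta\log\frac{z+\theta}{z+\theta-1}.
\end{align*}
Up to a constant, $\Phi_{14}(\psi^{-1}(u))=-\log(1-e^{-\vartheta u})$. So this cross-ratio copula is the copula of $(U,1-U,1-V,V)$, where $(U,V)$ follows the copula of \citet{frank} with parameter $\vartheta$. Right-truncating it amounts to conditioning $(U,V)$ on a rectangle, and Theorem~\ref{thm:tilt} replaces $\vartheta$ by $\vartheta C(\bt)$.
\end{example}

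\section{Characterization of level-determined copulas}
We now show that the three families are exhaustive. We first pass to reduced copulas, then derive and solve a relation between the generators of their bivariate margins.

\subsection{Reduction to Archimedean bivariate margins}
We use the representation theorem of \citet{ms} and \citet{ling}; see \citet[Section~2.4]{afs}. It states that an \emph{associative} bivariate copula $B$, that is one with $B(B(x,s),y)=B(x,B(s,y))$ for all $x,s,y$, is an ordinal sum of Archimedean copulas over the components of $\{v:B(v,v)<v\}$. In particular, $B$ is symmetric.

Let $C$ be pairwise level-determined. For $a,b\in[0,s]$, put $Q_{ij}(s;a,b)=s\,(C_\bt)_{ij}(a/s,b/s)$, where $\bt$ is any point with $C(\bt)=s>0$. By \eqref{eq:sklar},
\begin{align}
C(x_i,x_j;\bt_{-ij})=Q_{ij}\bigl(C(\bt);\,C(x_i;\bt_{-i}),\,C(x_j;\bt_{-j})\bigr),\quad x_i\le t_i,\ x_j\le t_j.\label{eq:quad}
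\end{align}
Let $E_{ij}=\{v\in[0,1]:C_{ij}(v,v)=v\}$. This set is closed, and $v\in E_{ij}$ if and only if $\{U_i\le v\}=\{U_j\le v\}$ almost surely.

\begin{lemma}[Bivariate margins]\label{lem:biv}
Let $C$ be pairwise level-determined and $i\neq j$.
\begin{enumerate}
\item $C_{ij}$ is associative and $Q_{ij}(s;a,b)=Q_{ij}(s;b,a)$.
\item For $0<a\le b<s$, we have $Q_{ij}(s;a,b)=a$ if and only if $[a,b]$ meets $E_{ij}$.
\item If $C$ is reduced, then $C_{ij}$ is Archimedean. With its generator $\psi_{ij}$ and $\varphi_{ij}=\psi_{ij}^{-1}$,
\begin{align}
Q_{ij}(s;a,b)=\psi_{ij}\bigl(\varphi_{ij}(a)+\varphi_{ij}(b)-\varphi_{ij}(s)\bigr),\quad a,b\in(0,s].\label{eq:add}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $B=C_{ij}$. Apply \eqref{eq:quad} first with $t_i=s$ and then with $t_j=s$, all other thresholds being $1$. This gives
\begin{align*}
B(B(x,s),y)=Q_{ij}\bigl(s;B(x,s),B(s,y)\bigr)=B(x,B(s,y)).
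\end{align*}
So $B$ is associative, hence symmetric, and 1) follows. We also see that $Q_{ij}(s;a,b)=B(a,y)$ for every $y$ with $B(s,y)=b$, which gives 3).

For 2), note that $y\ge b$. If $e\in[a,b]\cap E_{ij}$, then $a\ge B(a,y)\ge B(a,e)=a$. Otherwise $a$ and $b$ lie in the interval $(p,q)$ of one Archimedean summand. As $B(s,q)=\min\{s,q\}>b$, we have $y\in(p,q)$ and so $B(a,y)<a$.
\end{proof}

\begin{lemma}[Reduction]\label{lem:red}
Every pairwise level-determined copula is an ordinal sum of repetitions of reduced, pairwise level-determined copulas of dimension at least two.
\end{lemma}
\begin{proof}
Let $E=\bigcap_{i\neq j}E_{ij}$. We first show that each $E_{ij}\setminus E$ is open. Let $v\in E_{12}\setminus E$, say. Then some event $\{U_k\le v\}$ differs from $\{U_1\le v\}$ and $\{U_2\le v\}$ by more than a null set; say $k=3$. Let $J\subseteq(0,1)$ be an open interval around $v$ that misses $E_{13}\cup E_{23}$. We set all arguments of $C$ beyond the third to $1$ and omit them.

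Let $w\in J$ with $w<v$, and choose $c$ with $C_{13}(v,c)=w$. Since $C_{13}(v,w)<w$ by Lemma~\ref{lem:biv}~2) with $s=1$, we have $c>w$. As $v\in E_{12}$, also $C_{23}(v,c)=C(v,v,c)=w$. So \eqref{eq:quad} at $\bt=(1,1,c)$ gives $Q_{12}(c;w,w)=w$, and thus $w\in E_{12}$.

Now fix such $w$ and $c$, and let $v'\in J$ with $0<v'-v<v-w$. Then $a=C_{13}(v',c)$ and $b=C_{23}(v',c)$ lie in $[w,v)\subseteq E_{12}$. By symmetry, assume that $a\le b$. Then $C(v',v',c)=Q_{12}(c;a,b)=a$, by Lemma~\ref{lem:biv}~2) if $b<c$ and trivially if $b=c$. On the other hand, \eqref{eq:quad} at $\bt=(v',1,1)$ gives $C(v',v',c)=Q_{23}(v';m,a)$ with $m=C_{12}(v',v')\in[v,v']$. Since $[a,m]\subseteq J$ misses $E_{23}$, Lemma~\ref{lem:biv}~2) excludes $m<v'$. So $v'\in E_{12}$, and $E_{12}\setminus E$ is open.

As $E_{ij}$ is closed, each component $(p,q)$ of $[0,1]\setminus E$ lies in $E_{ij}$ or misses it. For $v\in E$ the events $\{U_j\le v\}$ coincide almost surely. Hence $C$ is the ordinal sum, over these components, of the distribution functions of $\{(U_j-p)/(q-p)\}_j$ given $U_1\in(p,q)$. In such a summand, components $i$ and $j$ are almost surely equal if $(p,q)\subseteq E_{ij}$. Keeping one index from each class of equal components leaves a reduced copula, and there are at least two classes because $(p,q)$ misses $E$. This copula is pairwise level-determined by Lemma~\ref{lem:ops}.
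\end{proof}

\subsection{Compatible generators}
In this subsection, $C$ is reduced and pairwise level-determined. Each $\varphi_{ij}$ is convex and strictly decreasing on $(0,1]$ with $\varphi_{ij}(1)=0$; see \citet[Proposition~2.1]{mn}. On $(0,1)$ it is therefore locally Lipschitz with a finite, negative left derivative.

Let $\mathcal V$ be the vector space of real functions on $(0,1)$ modulo constants. For a monotone, locally Lipschitz function $f$ with non-vanishing left derivative $f'$, put $\Lambda[f]=\log|f'|\in\mathcal V$, and let $\Lambda_{ij}=\Lambda[\varphi_{ij}]$. For two such functions we write $f\sim g$ if they are proportional in $\mathcal V$. We will use that
\begin{align*}
f\sim g\iff\Lambda[f]=\Lambda[g],\qquad\Lambda[e^f]=\Lambda[f]+f.
\end{align*}

\begin{lemma}[Relation between three generators]\label{lem:rel}
For distinct $i,j,k$, we have
\begin{align}
\Lambda_{ik}-\Lambda_{jk}\in\IR\varphi_{ij}\quad\text{in }\mathcal V.\label{eq:rel}
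\end{align}
\end{lemma}
\begin{proof}
Let $(i,j,k)=(1,2,3)$. Take $0<m<s<1$ and define $a$ by $2\varphi_{12}(a)=\varphi_{12}(s)+\varphi_{12}(m)$. Choose $\bt$ with $C(\bt)=s$ and $x_1,x_2$ with $C(x_1;\bt_{-1})=C(x_2;\bt_{-2})=a$. By \eqref{eq:quad} and \eqref{eq:add}, $C(x_1,x_2;\bt_{-12})=m$.

For $c\in(s-m,s)$, choose $x_3$ with $C(x_3;\bt_{-3})=c$. Let $a'=C(x_1,x_3;\bt_{-13})$ and $m'=C(x_1,x_2,x_3,t_4,\dots,t_d)$. Then $a'\ge m'\ge m-(s-c)>0$. Applying \eqref{eq:quad} and \eqref{eq:add} to the pair $(1,3)$ at $\bt$ and to the pair $(2,3)$ at $(x_1;\bt_{-1})$ gives
\begin{align*}
\varphi_{13}(a')-\varphi_{13}(a)&=\varphi_{13}(c)-\varphi_{13}(s),\\
\varphi_{23}(m')-\varphi_{23}(m)&=\varphi_{23}(a')-\varphi_{23}(a).
\end{align*}
As $c\uparrow s$, the numbers $a'$ and $m'$ tend to $a$ and $m$ strictly from below. Hence
\begin{align*}
\lim_{c\uparrow s}\frac{m-m'}{s-c}=\frac{\varphi_{13}'(s)}{\varphi_{13}'(a)}\,\frac{\varphi_{23}'(a)}{\varphi_{23}'(m)}.
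\end{align*}
The same limit can be computed with the indices $1$ and $2$ interchanged. Comparing the results shows that $\rho=\varphi_{13}'/\varphi_{23}'$ satisfies $\rho(s)\rho(m)=\rho(a)^2$. So $\log\rho\circ\psi_{12}$ solves Jensen's equation on the open interval $\varphi_{12}((0,1))$. It is locally bounded and therefore affine.
\end{proof}

\begin{proposition}[Solutions of the relation]\label{prop:solve}
After a permutation of the indices, there are a radial function $r$ and a continuous, strictly decreasing function $z$ on $(0,1]$ with $z(1)=0$ such that $\varphi_{ij}$ is a multiple of $\Phi_{ij}\circ z$ for all $i\neq j$.
\end{proposition}
\begin{proof}
It suffices to find such a $z$, locally Lipschitz, with $\Lambda_{ij}=\Lambda[z]+\log\Phi_{ij}'(z)$ for all $i\neq j$.

\emph{Case 1. Among any three indices, two of the three pairs have equivalent $\varphi$'s.} This includes $d=2$. Write $f\to g$ if $\Lambda[g]-\Lambda[f]=\theta f$ for some $\theta\neq0$, that is if $g\sim e^{\theta f}$; then $f\not\sim g$. By \eqref{eq:rel},
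\begin{align}
\varphi_{ik}\sim\varphi_{jk}\not\sim\varphi_{ij}\quad\text{implies}\quad\varphi_{ik}\to\varphi_{ij}.\label{eq:iso}
\end{align}
We need two facts about these arrows. First, $f\to g$ and $g\to f$ cannot both hold, since $f$ and $g$ would be proportional. Second, three functions cannot be pairwise joined by arrows. Otherwise we could label them so that $f\to g\to\chi$. Then $\Lambda[\chi]-\Lambda[f]=\theta f+\theta'g$ with $\theta,\theta'\neq0$. This is not a multiple of $f$, so it would be a multiple of $\chi$. That gives an identity $\exp(ce^{\theta w})=c_0+c_1w+c_2e^{\theta w}$ with $c\neq0$, for $w$ in an interval and hence for all $w\in\IR$. Letting $\theta w\to-\infty$ shows that $c_1=0$. Then $y\mapsto e^{cy}$ is affine on $(0,\infty)$, which is false.

We claim that one of the $\varphi_{ij}$, call it $z$, satisfies
\begin{align}
\Lambda_{ij}=\Lambda[z]+\theta_{ij}z\quad\text{for all }i\neq j\text{ and some }\theta_{ij}\in\IR.\label{eq:block}
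\end{align}
This is clear if all $\varphi_{ij}$ are equivalent. Otherwise there is an index $k$ for which the $\varphi_{jk}$, $j\neq k$, are not all equivalent. By \eqref{eq:iso}, any two inequivalent ones among them are joined by an arrow. So they fall into exactly two classes, with representatives $z\to\chi$. Let $A=\{j\neq k:\varphi_{jk}\sim z\}$. If $i\in A$ and $j\notin A\cup\{k\}$, then $\varphi_{ij}$ is equivalent to $z$ or to $\chi$, and the latter would give $\chi\to z$ by \eqref{eq:iso}. Hence $\varphi_{ij}\sim z$ whenever $i\in A$ and $j\notin A$. If $i$ and $j$ lie both in $A$ or both in its complement, pick $l$ in the other set. Then $\Lambda_{ij}-\Lambda[z]=\Lambda_{ij}-\Lambda_{il}\in\IR\varphi_{jl}=\IR z$. This proves \eqref{eq:block}.

If $\theta_{ij}\neq0$, then $\varphi_{ij}\not\sim z$, so \eqref{eq:rel} forces $\theta_{ik}=\theta_{jk}$ for all other $k$. If in addition $\theta_{jk}\neq0$, it follows that $\theta_{ij}=\theta_{ik}=\theta_{jk}$. So the indices split into blocks $I_s$ such that $\theta_{ij}$ is a constant $\theta_s$ within $I_s$ and vanishes across blocks. With $\theta_s=0$ for singletons, \eqref{eq:block} is the claim for $r$ of block type.

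\emph{Case 2. There are three indices, say $1,2,3$, with pairwise inequivalent $\varphi_{12},\varphi_{13},\varphi_{23}$.} Put $\ell_1=0$, $\ell_2=\Lambda_{13}-\Lambda_{23}$, $\ell_3=\Lambda_{12}-\Lambda_{23}$ and $\Lambda_0=\Lambda_{12}+\Lambda_{13}-\Lambda_{23}$. Then
\begin{align}
\Lambda_{ij}=\Lambda_0-\ell_i-\ell_j\label{eq:ell}
\end{align}
for distinct $i,j\le3$. By \eqref{eq:rel}, $\ell_i-\ell_j$ is a non-zero multiple of $\varphi_{ij}$ for these pairs. So $\ell_1,\ell_2,\ell_3$ are affinely independent in $\mathcal V$.

Let $k\ge4$. By \eqref{eq:rel}, $\Lambda_{ik}-\Lambda_{jk}$ is a multiple of $\ell_i-\ell_j$ for $(i,j)=(1,2),(2,3),(3,1)$. These three differences sum to zero, so the three factors agree. Thus there are $\gamma_k\in\IR$ and $\ell_k\in\mathcal V$ with
\begin{align}
\Lambda_{ik}=\Lambda_0-\gamma_k\ell_i-\ell_k,\quad i=1,2,3.\label{eq:gamma}
\end{align}
For $j=2,3$, \eqref{eq:rel} gives $\Lambda_{1j}-\Lambda_{jk}=\ell_k-\ell_1+(\gamma_k-1)\ell_j\in\IR\varphi_{1k}$. If $\gamma_k\neq1$, subtracting shows that $\ell_2-\ell_3\in\IR\varphi_{1k}$. The same argument applies with $1,2,3$ permuted, so
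\begin{align}
\varphi_{1k}\sim\varphi_{23},\quad\varphi_{2k}\sim\varphi_{13},\quad\varphi_{3k}\sim\varphi_{12}.\label{eq:opp}
\end{align}
In that case $\Lambda_{1k}-\Lambda_{2k}=\ell_1-\ell_2$ and so $\gamma_k=-1$. Hence each $\gamma_k$ is $1$ or $-1$.

\emph{Case 2a. All $\gamma_k$ equal $1$.} This includes $d=3$. By \eqref{eq:gamma}, \eqref{eq:ell} holds whenever one index is at most $3$. Let $k,l\ge4$ be distinct and put $Z=\Lambda_{kl}-\Lambda_0+\ell_k+\ell_l$. For $i=1,2$,
\begin{align*}
Z=(\Lambda_{kl}-\Lambda_{il})+(\Lambda_{i3}-\Lambda_{k3})\in\IR\varphi_{ik}.
\end{align*}
Since $\Lambda_{1k}\neq\Lambda_{2k}$, the functions $\varphi_{1k}$ and $\varphi_{2k}$ are not proportional, so $Z=0$. Thus \eqref{eq:ell} holds for all $i\neq j$.

By \eqref{eq:rel} and \eqref{eq:ell}, $\ell_j=\ell_j-\ell_1\in\IR\varphi_{1j}$ for $j\neq1$. We represent $\ell_j$ by this multiple of $\varphi_{1j}$, a function on $(0,1]$ that vanishes at $1$. If $\ell_j\neq0$, then $\Lambda[e^{\ell_j}]=\Lambda_{1j}+\ell_j=\Lambda_0$. So the strictly decreasing function $y=|e^{\ell_2}-1|$ has $\Lambda[y]=\Lambda_0$, and $e^{\ell_j}=1+\beta_jy$ for all $j$ and some $\beta_j\in\IR$. Put $\beta=\min_j\beta_j$, $\theta_j=\beta_j-\beta\ge0$ and $z=y/(1+\beta y)$. Then $1+\theta_jz=(1+\beta_jy)/(1+\beta y)$ and $\Lambda[z]=\Lambda_0-2\log(1+\beta y)$, so
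\begin{align}
\Lambda_{ij}=\Lambda[z]-\log(1+\theta_iz)-\log(1+\theta_jz).\label{eq:pencil}
\end{align}
This is the claim for $r$ of pencil type.

\emph{Case 2b. Some $\gamma_k$, say $\gamma_4$, equals $-1$.} Suppose that $d\ge5$ and put $Z=\Lambda_0-\ell_5-\Lambda_{45}$. For $i\le3$ we have $Z-\gamma_5\ell_i=\Lambda_{i5}-\Lambda_{45}\in\IR\varphi_{i4}$. By \eqref{eq:opp}, there are $c_1,c_2,c_3$ with
\begin{align*}
Z=\gamma_5\ell_1+c_1(\ell_2-\ell_3)=\gamma_5\ell_2+c_2(\ell_3-\ell_1)=\gamma_5\ell_3+c_3(\ell_1-\ell_2).
\end{align*}
The coefficients in each expression sum to $\gamma_5$. By affine independence, the three expressions have the same coefficients, so each coefficient equals $\gamma_5$. Then $3\gamma_5=\gamma_5$, which contradicts $\gamma_5=\pm1$. Hence $d=4$.

Case~2a applies to the indices $1,2,3$ alone and gives \eqref{eq:pencil} for them, with distinct $\theta_1,\theta_2,\theta_3$ whose minimum is $0$. Relabel these indices so that $\theta_1>\theta_2>\theta_3=0$, which does not affect \eqref{eq:opp}. Rescale $z$ so that $1/\theta_2-1/\theta_1=1$ and put $\theta=1/\theta_2>1$. Then \eqref{eq:pencil} and \eqref{eq:opp} give the claim for $r$ of cross-ratio type.
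\end{proof}

\subsection{The characterization}
\begin{theorem}[Level-determined copulas]\label{thm:main}
For any copula $C$ of dimension $d\ge2$, the following are equivalent.
\begin{enumerate}
\item $C_\bt$ depends on the truncation point $\bt$ only through $C(\bt)$.
\item For all $i\neq j$, Kendall's tau of $(C_\bt)_{ij}$ depends on $\bt$ only through $C(\bt)$.
\item $C$ is an ordinal sum of repetitions of block, pencil and cross-ratio copulas.
\end{enumerate}
If $C$ is reduced, these conditions hold if and only if $C$ is a block copula, a pencil copula or, for $d=4$ and up to the order of its arguments, a cross-ratio copula. Its right-truncations are then given by Theorem~\ref{thm:tilt}.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:tilt} and Lemma~\ref{lem:ops}, 3) implies 1), and 1) trivially implies 2). Assume 2). By Corollary~\ref{cor:tau}, $C$ is pairwise level-determined. By Lemma~\ref{lem:red}, it suffices to show that a reduced, pairwise level-determined $C$ has a form $(\psi,r)$ after a permutation of its arguments. This also proves the last statement, since the block and pencil families are closed under permutations.

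Take $r$ and $z$ from Proposition~\ref{prop:solve}. Let $\psi$ be the inverse of $z$, extended by $0$ beyond the range of $z$; it is a generator. Put $H(\bx)=C(\{\psi(r_j(x_j))\}_j)$. We first prove that $H(\bx)=\psi(r(\bx))$ if $\psi(r(\bx))>0$, by induction on the number of non-zero coordinates of $\bx$. If there is at most one, this is clear. Otherwise let $x_i,x_j>0$, and let $a$, $b$ and $s$ be the values of $\psi\circ r$ at $\bx$ with $x_j$, with $x_i$ and with both replaced by $0$. By the induction hypothesis, $H$ has the same values at these points. On $[\bm0,\bx]$, the function $\varphi_{ij}\circ\psi\circ r$ is a multiple of $\Phi_{ij}\circ r$. So Lemma~\ref{lem:r}~2) gives
\begin{align*}
\varphi_{ij}(\psi(r(\bx)))=\varphi_{ij}(a)+\varphi_{ij}(b)-\varphi_{ij}(s).
\end{align*}
By \eqref{eq:quad} and \eqref{eq:add}, $H(\bx)=Q_{ij}(s;a,b)=\psi(r(\bx))$.

If $\psi(r(\bx))=0$, then by continuity $\psi(r(\lambda\bx))$ takes arbitrarily small positive values for $\lambda\in(0,1)$. For such $\lambda$ we have $H(\bx)\le H(\lambda\bx)=\psi(r(\lambda\bx))$, so $H(\bx)=0$. This proves \eqref{eq:form}.
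\end{proof}

\begin{corollary}[Equal margins and positive copulas]
Let $C$ be reduced and level-determined.
\begin{enumerate}
\item If all bivariate margins of $C$ are equal, then $C$ is Archimedean.
\item If $C>0$ on $(0,1]^d$, then $C$ is a block copula and thus nested Archimedean.
\end{enumerate}
\end{corollary}
\begin{proof}
In 1), we are in Case~1 of Proposition~\ref{prop:solve} with all $\theta_{ij}=0$. For 2), note that in Case~2, \eqref{eq:pencil} holds for three indices with distinct parameters, two of which, $\theta_i$ and $\theta_j$, are positive. Then $\varphi_{ij}$ is bounded, so $C_{ij}(u,u)=0$ for small $u>0$. A positive $C$ therefore falls under Case~1.
\end{proof}

\begin{remark}
Lemma~\ref{lem:rel} expresses that the rule \eqref{eq:quad} must give the same value at the lowest vertex of a three-dimensional box whichever faces are used. In the theory of integrable lattice equations this is known as consistency around a cube; see \citet{abs}. For pencil copulas with distinct parameters, the rule is, in the coordinate $z$, a special case of the lattice equation of \citet{hiet}. Our proofs do not use results from that theory.
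\end{remark}

\section{Conclusion}
We extended the description of right-truncation as tilting from Archimedean copulas to block, pencil and cross-ratio copulas; see Theorem~\ref{thm:tilt}. Up to repetitions and ordinal sums, these are all copulas whose truncations, or merely the pairwise Kendall's taus of their truncations, depend only on the retained probability; see Theorem~\ref{thm:main}. Among reduced copulas, only Archimedean ones have this property in dimension two, copulas that are not nested Archimedean appear from dimension three on, and dimension four has a family of its own.

We have not given a criterion on $\psi$ for \eqref{eq:form} to define a copula in general. Proposition~\ref{prop:ac} covers the absolutely continuous case, and an analogue of $d$-monotonicity that also allows singular components remains to be worked out.

\appendix
\section{Exchangeability of right-truncated copulas}
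A second consequence of \eqref{eq:tilt} is that all truncations of an Archimedean copula are exchangeable. This property is more restrictive than being level-determined, and its converse follows quickly from the representation of associative copulas.

\begin{proposition}[Exchangeable truncations]
All right-truncations of a copula $C$ are exchangeable if and only if $C$ is an ordinal sum of Archimedean copulas.
\end{proposition}
\begin{proof}
Sufficiency follows from \eqref{eq:tilt} and the description of $C_\bt$ in the proof of Lemma~\ref{lem:ops}. Conversely, $\bt=\bm1$ shows that $C$ is exchangeable; let $B$ be its bivariate margin. By \eqref{eq:sklar}, the symmetry of $C_{(s,1,\dots,1)}$ in its first two arguments gives
\begin{align*}
C(B(s,y),x_2,x_3,\dots,x_d)=C(B(s,x_2),y,x_3,\dots,x_d).
\end{align*}
Setting $x_3=\dots=x_d=1$ shows that $B$ is associative and so an ordinal sum of Archimedean copulas. Setting $y=1$ and using exchangeability repeatedly gives $C(\bu)=B(\cdots B(B(u_1,u_2),u_3)\cdots,u_d)$. So $C$ is the ordinal sum with the same intervals and generators.
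\end{proof}

\citet[Example~A.2]{hofert} noticed that samples from truncated bivariate survival Gumbel copulas look exchangeable even for unequal thresholds, and asked for a proof. Exchangeability in fact fails at every such point.

\begin{proposition}[Right-truncated survival Gumbel copulas]\label{prop:gumbel}
Let $C$ be the bivariate survival Gumbel copula with parameter $\theta\in(1,\infty)$ and let $\bt\in(0,1]^2$. Then $C_\bt$ is exchangeable if and only if $t_1=t_2$.
\end{proposition}
\begin{proof}
If $t_1=t_2$, this follows from the symmetry of $C$. For the converse, write $\bar x=-\log(1-x)$, so that $C(x,y)=x+y-1+\exp(-(\bar x^\theta+\bar y^\theta)^{1/\theta})$. For fixed $y\in(0,1]$ and $x\downarrow0$,
\begin{align}
C(x,y)=C(y,x)=x-\kappa(y)x^\theta+o(x^\theta),\qquad\kappa(y)=(1-y)\bar y^{1-\theta}/\theta,\quad\kappa(1)=0.\label{eq:exp}
\end{align}
The function $\kappa$ is strictly decreasing on $(0,1]$. Since $C$ has a positive density, $C(t_1,\sigma(x))=C(x,t_2)$ defines an increasing bijection $\sigma:[0,t_1]\to[0,t_2]$. By \eqref{eq:exp},
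\begin{align*}
\sigma(x)=x+\lambda x^\theta+o(x^\theta),\qquad\lambda=\kappa(t_1)-\kappa(t_2).
\end{align*}
If $C_\bt$ is exchangeable, \eqref{eq:sklar} gives $C(x,\sigma(y))=C(y,\sigma(x))$ for all $x,y\in(0,t_1]$. Comparing the terms of order $x^\theta$ yields
\begin{align*}
\kappa(y)-\kappa(\sigma(y))=\lambda,\quad y\in(0,t_1].
\end{align*}
As $y\downarrow0$, we have $y^\theta\kappa'(y)\to1/\theta-1$ and $\sigma(y)/y\to1$. By the Mean Value Theorem, the left-hand side tends to $(1-1/\theta)\lambda$. Hence $\lambda=0$ and $t_1=t_2$.
\end{proof}

\end{document}
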